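# Risk-Monotone Shrinkage for Multi-Armed Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinkage estimators reduce the total squared error of the effect estimates in a multi-armed trial. A recent proposal assigns each new arrival to the arm that most reduces the estimated risk of such an estimator. This raises a prior question: does one more unit reduce the risk at all? For each of the three estimators in that proposal, more data can increase it.

We ask whether a shrinkage estimator can dominate the difference in means at every design and also have a risk that never rises when data are added. It can, and we find the exact price. Over Gaussian designs, every such estimator has risk at least the sum of the two largest eigenvalues of the covariance matrix, at every value of the treatment effects. This excludes every minimax extension of the positive-part James–Stein estimator. In each dimension $K\ge3$, we construct an estimator that attains the bound at the origin for all covariance matrices simultaneously, with a risk in closed form. If only the arm sizes can change, the bound is the variance contributed by the two noisiest arms. It is exact for large $K$ and always sharp within a factor of $3/2$. A second construction matches the best constant shrinkage factor at every signal, up to a multiple of the largest eigenvalue.

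Monotonicity also matters for adaptive allocation. With one of the existing estimators, the greedy algorithm abandons an arm with positive probability. With the new risk function, it samples every arm infinitely often.

## 1 Introduction

Consider a trial with $K$ active treatments and a shared control. The goal is to estimate the vector $\tau\in\mathbb R^K$ of average treatment effects under squared error loss. The difference-in-means estimator $\hat\tau$ has covariance matrix $\Sigma$ and risk $\operatorname{tr}(\Sigma)$. Its risk falls whenever a unit is added to any arm.

Rosenman and Hunter (2026) replace $\hat\tau$ by a Stein-like shrinker and treat the shrinker's risk as a function of the arm sizes. Their algorithm compares the estimated risk after one more unit in each arm, and picks the smallest. But a shrinker changes with the design, so its risk need not fall when a unit is added. An investigator who shrinks gains a guarantee relative to $\hat\tau$, and may lose the guarantee that a larger trial is a better trial.

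We study whether the two guarantees can be held together. Call an estimation rule *minimax* if its risk never exceeds $\operatorname{tr}(\Sigma)$, and *monotone* if more data never raise its risk at any $\tau$. Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $\Sigma$. Our main result is that, for every $K\ge3$ and every $\Sigma$,

$$
\min_{\text{monotone minimax rules}}\mathcal R(0,\Sigma)=\lambda_1+\lambda_2 .
$$

A single rule attains the minimum at all $\Sigma$. Its risk is exactly

$$
\mathcal R^\star(\tau,\Sigma)=\operatorname{tr}(\Sigma)-\big(\operatorname{tr}(\Sigma)-\lambda_1-\lambda_2\big)\exp\left(-\frac{\|\tau\|^2}{\max\{\operatorname{tr}(\Sigma),\tfrac52\lambda_1\}}\right). \tag{1}
$$

The lower bound arises because further sampling can always reduce the problem to two dimensions, where there is no Stein effect. The construction is the harder half. Upper bounds on risk suffice to prove minimaxity, but they cannot compare a rule with itself at two designs. We therefore choose the risk function first and then find an estimator that has it.

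Section 2 reviews earlier work. Section 3 gives the definitions and shows that the existing candidates are not monotone. Section 4 contains the lower bound and the constructions. Section 5 treats greedy allocation, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Literature Review

Stein (1956) showed that the usual estimator of a normal mean is admissible in two dimensions and inadmissible in three or more. With identity covariance, the estimator of James and Stein (1961) has risk $2$ at the origin, and its positive part has strictly smaller risk (Baranchik, 1964). Minimax estimators for general covariance matrices were given by Bhattacharya (1966), Bock (1975) and Berger (1976, 1982).

The closest earlier bounds come from this literature. Bhattacharya's estimator averages James–Stein estimators over nested groups of coordinates, so its risk at the origin is at most $\lambda_1+\lambda_2$. Tan (2015) gives a minimax estimator whose Bayes risk, over a scale class of normal priors, is optimal up to the contributions of four coordinates. These are upper bounds for one covariance matrix at a time. They do not order the risks at different designs, and for a single design $\lambda_1+\lambda_2$ is not a lower bound.

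A separate literature asks whether more data help. Meng and Xie (2014) discuss estimators that get worse with more data. Viering, Mey and Loog (2019) pose the monotonicity problem for learning curves, and Loog, Viering and Mey (2019) show that empirical risk minimizers can fail it. Positive results are known for classification (Bousquet et al., 2022) and for maximum likelihood under Kullback–Leibler loss (Sellke and Yin, 2025). Those results concern a single sample size, whereas a trial has one for each arm. We are not aware of earlier work that requires both minimaxity and monotonicity across such designs.

Several of our tools are classical. The lower bound adapts the information-inequality proof of admissibility in Stein (1956). The link between risk and elliptic equations is due to Brown (1971, 1988) and Stein (1981), and the resulting estimators are pseudo-Bayes in the sense of Bock (1988). DasGupta and Strawderman (1997) solve Riccati equations to find estimators with a given risk, in one-dimensional and spherically symmetric problems. The two vector fields in Appendix D are anisotropic versions of those associated with the extremals of the Sobolev inequality (Talenti, 1976) and of its trace version (Escobar, 1988).

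## 3 Monotone Rules and Candidate Estimators

### 3.1 Notation and Assumptions

Throughout, $K\ge3$. Outcomes in arm $k\in\{0,\dots,K\}$ are independent $\mathcal N(\mu_k,V_k)$, and $\tau_k=\mu_k-\mu_0$. Until Section 5, the variances $V_k>0$ are known and the allocation $n=(n_0,\dots,n_K)$ is a fixed vector of positive integers. Then $\hat\tau\sim\mathcal N(\tau,\Sigma)$ with

$$
\Sigma=\sum_{k=0}^K u_kw_kw_k^{\mathsf T},\qquad u_0=\frac{KV_0}{n_0},\quad w_0=\frac{\mathbf 1}{\sqrt K},\qquad u_k=\frac{V_k}{n_k},\quad w_k=e_k\quad(k\ge1).
$$

Thus $u_k$ is the contribution of arm $k$ to the risk of $\hat\tau$. Let $U_1\ge U_2$ be the two largest contributions, and let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $\Sigma$. We write

$$
T=\operatorname{tr}(\Sigma),\qquad a=T-\lambda_1-\lambda_2,\qquad r=\|\tau\|^2 .
$$

We consider two meanings of "more data."

**Covariance rules.** A covariance rule specifies, for every positive definite $\Sigma$, an estimator based on $\hat\tau\sim\mathcal N(\tau,\Sigma)$. Denote its expected squared error by $\mathcal R(\tau,\Sigma)$. The rule is *monotone* if $\mathcal R(\tau,\Sigma')\le\mathcal R(\tau,\Sigma)$ for all $\tau$ whenever $\Sigma-\Sigma'$ is positive semidefinite. This covers additional Gaussian measurements of any linear combinations of the effects.

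**Trial rules.** A trial rule specifies, for every allocation $n$, an estimator based on all the outcomes. Denote its risk by $\mathcal R(\mu,n)$. The rule is *monotone* if adding a unit to any arm never raises the risk, for any $\mu$.

A rule of either kind may be randomized. It is *minimax* if its risk is at most $T$ for every design and every parameter value. Each monotone minimax covariance rule induces a monotone minimax trial rule.

### 3.2 Candidate Estimators

Rosenman and Hunter (2026) consider Bock's estimator, a SURE-minimizing estimator, and a version of the estimator of Dimmery, Bakshy and Sekhon (2019):

$$
\hat\delta_B=\Big(1-\frac{T/\lambda_1-2}{\hat\tau^{\mathsf T}\Sigma^{-1}\hat\tau}\Big)\hat\tau,\qquad
\hat\delta_S=\Big(1-\frac{T}{\|\hat\tau\|^2}\Big)\hat\tau,\qquad
\hat\delta_{D,k}=\Big(1-\frac{(K-2)\Sigma_{kk}}{\|\hat\tau\|^2}\Big)\hat\tau_k .
$$

**Lemma 1.** *Let $\tau=0$ and $V_k=1$ for all $k$, and let $3\le m\le K$. Assign one unit to each of arms $1,\dots,m$ and $L$ units to every other arm, including the control. As $L\to\infty$, the risks of $\hat\delta_B$, $\hat\delta_S$ and $\hat\delta_D$ converge respectively to*

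$$
\frac mK\Big(2+\frac{(K-m)^2}{K-2}\Big),\qquad 2+\frac4{m-2},\qquad 2+\frac{(K-m)^2}{m-2}.
$$

*Proof.* See Appendix A.

Lowering $m$ only adds data. Table 1 therefore shows that none of the three rules is monotone. Bock's estimator and the SURE-min estimator dominate $\hat\tau$ in both rows, because $T>4\lambda_1$. The failure can be large: passing from $m=K$ to $m\approx K/2$ raises the risk of Bock's estimator from $2$ to about $K/8$ when $K$ is large.

**Table 1.** Limiting risks in Lemma 1 for $K=12$.

| Design | $\hat\tau$ | Bock | SURE-min | Dimmery | $\mathcal R^\star$ |
|---|---|---|---|---|---|
| Smaller trial ($m=12$) | 12 | 2 | 2.40 | 2 | 2 |
| Larger trial ($m=5$) | 5 | 2.88 | 3.33 | 18.33 | 2 |

## 4 The Price of Monotonicity

### 4.1 A Floor on the Risk

**Theorem 1.** *Every monotone minimax covariance rule satisfies $\mathcal R(\tau,\Sigma)\ge\lambda_1+\lambda_2$ for all $\tau$ and $\Sigma$. Every monotone minimax trial rule satisfies $\mathcal R(\mu,n)\ge U_1+U_2$ for all $\mu$ and $n$.*

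*Proof.* See Appendix B.

At $\Sigma=I$ the floor is $2$, the James–Stein risk at the origin. Hence no monotone minimax covariance rule equals the positive-part James–Stein estimator at $\Sigma=I$, however it is defined elsewhere.

### 4.2 Estimators with a Prescribed Risk

For a vector field $g$ on $\mathbb R^K$, define

$$
\mathcal Dg=2\operatorname{div}(\Sigma g)-\|g\|^2 .
$$

Stein's Unbiased Risk Estimate for $\hat\tau-g(\hat\tau)$ is $T-\mathcal Dg(\hat\tau)$. To prescribe the risk, we must solve an equation $\mathcal Dg=H$. The next lemma, a standard reduction, shows that it is enough to solve an inequality. Call a nonnegative function or measure $H$ *feasible* if

$$
\int f^2H\le4\int\|\Sigma\nabla f\|^2\qquad\text{for all }f\in C_c^\infty(\mathbb R^K). \tag{2}
$$

Feasibility is preserved by lowering $H$ and by averaging translates of $H$.

**Lemma 2.**

*(i) If $g$ is bounded and $\mathcal Dg\ge H\ge0$ in the sense of distributions, then $H$ is feasible.*

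*(ii) If $H$ is smooth, bounded and feasible, then some smooth nonrandomized estimator has risk exactly $T-\mathbb E_\tau H(\hat\tau)$ at every $\tau$.*

*Proof.* See Appendix C.

We prescribe risks that depend on $\tau$ only through $r$, so that the eigenvectors of $\Sigma$ play no role in monotonicity. For $M>2\lambda_1$, set

$$
\ell_j=\frac{2\lambda_j}M,\qquad \rho(x)=x^{\mathsf T}(MI-2\Sigma)^{-1}x,\qquad \psi_M(x)=e^{-\rho(x)}\prod_{j=1}^K(1-\ell_j)^{-1/2}.
$$

A Gaussian integral gives

$$
\mathbb E_\tau\,\psi_M(\hat\tau)=e^{-r/M}. \tag{3}
$$

**Lemma 3.**

*(i) If $M=T>2\lambda_1$, then $eT\prod_j(1-\ell_j)^{1/2}\,\psi_M$ is feasible.*

*(ii) If $M\ge T$ and $\frac25M\le\lambda_1<\frac12M$, then $\frac87\,a\,\psi_M$ is feasible.*

*Proof.* See Appendix D.

Part (ii) handles designs with a dominant eigenvalue, such as those with a small control arm.

### 4.3 Attaining the Floor

**Theorem 2.**

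*(i) For every $K\ge3$, there is a nonrandomized covariance rule whose risk is the function $\mathcal R^\star$ in (1). This rule is monotone and has risk strictly below $T$ everywhere. Moreover,*

$$
\mathcal R^\star(0,\Sigma)=\lambda_1+\lambda_2,\qquad \mathcal R^\star(\tau,\Sigma)\le\lambda_1+\lambda_2+\|\tau\|^2 .
$$

*(ii) For $K\ge250$, there is a nonrandomized monotone minimax trial rule with risk*

$$
T-(T-U_1-U_2)\exp\Big(-\frac{r}{\max\{T,\frac52U_1\}}\Big).
$$

*At $\tau=0$ this equals $U_1+U_2$, for every allocation.*

*Proof.* See Appendix E.

By translation, the floor can be attained at any prespecified effect vector in place of the origin. In a trial, the Ky Fan inequality bounds $\lambda_1+\lambda_2$ by $u_0$ plus the two largest of $u_1,\dots,u_K$. Hence $\lambda_1+\lambda_2\le\frac32(U_1+U_2)$, and part (i) comes within a factor $3/2$ of the trial floor for every $K\ge3$.

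For example, take equal variances and the modified Neyman allocation $n_0=\sqrt K\,n_1=\dots=\sqrt K\,n_K$, ignoring rounding. Then $U_1+U_2=T/\sqrt K$. With $K=12$, no monotone minimax trial rule has risk below $0.288\,T$ at any $\tau$. The rule in part (i) has risk about $0.353\,T$ at the origin.

### 4.4 Larger Signals

The gain in (1) decays exponentially in $r$. An oracle that knows $r$ and uses the best multiple of $\hat\tau$ has risk $Tr/(T+r)$, whose gain decays only like $1/r$. A monotone rule can nearly match this oracle as well.

**Theorem 3.** *There is a nonrandomized monotone minimax covariance rule such that, for all $\tau$ and $\Sigma$,*

$$
\mathcal R(\tau,\Sigma)\le\frac{Tr}{T+r}+10\lambda_1 .
$$

*Proof.* See Appendix F.

By Theorem 1 at $\tau=0$, the additive term is optimal up to its constant at every $\Sigma$.

## 5 Adaptive Risk Minimization

We now consider the greedy algorithm of Rosenman and Hunter (2026). It begins with a fixed warm-up of $n_w\ge2$ units in each arm. For each later arrival, it evaluates a risk function at the current difference in means and sample variances, with one unit added to each arm in turn. It chooses an arm that gives the smallest value. We let the algorithm run indefinitely.

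**Theorem 4.**

*(i) Suppose the algorithm uses the risk of $\hat\delta_D$, that $K\ge8$, and that $\mu_0,\dots,\mu_K$ are distinct. With positive probability, arm $1$ is never sampled after the warm-up, and neither $\hat\tau_1$ nor $\hat\delta_{D,1}$ converges to $\tau_1$.*

*(ii) Suppose the algorithm uses $\mathcal R^\star$. Almost surely, every arm is sampled infinitely often. If $\tau\ne0$, the allocation shares converge almost surely to the modified Neyman shares, which are proportional to $(\sqrt{KV_0},\sqrt{V_1},\dots,\sqrt{V_K})$.*

*Proof.* See Appendix G.

In part (i), arm $1$ happens to resemble the control during the warm-up. Dimmery's estimator shrinks its noisy estimate heavily toward zero, which the plug-in risk treats as the truth. Another unit would weaken the shrinkage and raise the estimated risk, so the error is never corrected. The theorem does not say how large the probability of this event is.

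## 6 Discussion

Dominance over the difference in means is compatible with a risk that never rises with more data. The price is that the variance in the two noisiest directions cannot be removed. At the shrinkage target, all the remaining variance can be.

Our results have limits. Theorems 1–3 concern Gaussian outcomes, known variances and fixed designs. Theorem 4 uses $\mathcal R^\star$ only as an allocation criterion, and we do not claim that (1) remains the risk after adaptive sampling. For trial rules with $3\le K<250$, we determine the floor only within a factor of $3/2$. The constants $250$ and $10$ have not been optimized.

The estimators are defined through a linear partial differential equation, although their risks are explicit. They are not designed to be admissible at a fixed design. We do not know whether the floor can be attained by a rule that is admissible at every design, or whether one rule can attain the floor and also satisfy Theorem 3. The ordinary James–Stein estimator sits exactly on the floor, and it remains open whether it extends to a monotone minimax rule in every dimension.

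## A Proof of Lemma 1

For $d\ge3$, the identity $\mathbb E(1/\chi^2_d)=1/(d-2)$ gives

$$
\mathbb E\big[(1-c/\chi^2_d)^2\chi^2_d\big]=2+\frac{(d-2-c)^2}{d-2}. \tag{4}
$$

As $L\to\infty$, $\Sigma$ converges to the projection onto the first $m$ coordinates.

For Bock's estimator, write $\hat\tau=\Sigma^{1/2}Z$ with $Z$ standard normal. The length and direction of $Z$ are independent. The risk is therefore $T/K$ times (4), with $d=K$ and $c=T/\lambda_1-2\to m-2$.

For the other two estimators, the loss is at most $2\|\hat\tau\|^2+C\|\hat\tau\|^{-2}$. The first three coordinates of $\hat\tau$ have a density bounded uniformly in $L$, so $\mathbb E\|\hat\tau\|^{-5/2}$ is bounded and the losses are uniformly integrable. The limits are (4) with $d=m$, and with $c=m$ and $c=K-2$ respectively. ∎

## B Proof of Theorem 1

We first prove a stable form of admissibility in two dimensions.

**Claim 1.** *Let $Z\sim\mathcal N(\theta,S)$ in $\mathbb R^2$, with $S$ positive definite. Suppose the estimators $d_m(Z)$ have risk at most $\operatorname{tr}(S)+\varepsilon_m$ at every $\theta$, where $\varepsilon_m\to0$. Then their risks converge to $\operatorname{tr}(S)$ at every $\theta$.*

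*Proof.* Let $b_m(\theta)=\mathbb E_\theta(d_m-Z)$ and $q_m(\theta)=\mathbb E_\theta\|d_m-Z\|^2$. Then $q_m$ is bounded, $b_m$ is smooth, and $\|b_m\|^2\le q_m$. Differentiating under the integral sign gives $\mathbb E_\theta[(d_m-Z)^{\mathsf T}(Z-\theta)]=\operatorname{div}(Sb_m)$. The hypothesis therefore reads

$$
q_m+2\operatorname{div}(Sb_m)\le\varepsilon_m .
$$

Multiply by $\eta^2$, with $\eta$ Lipschitz and compactly supported, and integrate by parts:

$$
\int q_m\eta^2\le\varepsilon_m\int\eta^2+4\int\eta\,b_m^{\mathsf T}S\nabla\eta
\le\varepsilon_m\int\eta^2+\frac12\int q_m\eta^2+8\int\|S\nabla\eta\|^2 .
$$

Fix $\theta_0$, and let $B$ be the unit disc around it. Take $\eta=1$ on $B$ and $\eta=(1-\log\|\theta-\theta_0\|/\log L)_+$ outside $B$. Then $\int\|\nabla\eta\|^2=2\pi/\log L$. Letting $m\to\infty$ and then $L\to\infty$ gives $\int_Bq_m\to0$.

The average of the normal densities with means $\theta_0\pm h$ is at least $\exp(-h^{\mathsf T}S^{-1}h/2)$ times the density with mean $\theta_0$, because $\cosh\ge1$. Thus $q_m(\theta_0)\le C\int_Bq_m\to0$. The triangle inequality in $L^2$ proves the claim. ∎

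**Covariance rules.** Work in an eigenbasis of $\Sigma$, and let

$$
\Sigma_m=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3/m,\dots,\lambda_K/m).
$$

Hold $\tau_3,\dots,\tau_K$ fixed, so that $Z=(\hat\tau_1,\hat\tau_2)$ is sufficient. Let $d_m(Z)$ be the conditional expectation, given $Z$, of the first two coordinates of the estimator used at $\Sigma_m$. By Jensen's inequality, its risk is at most

$$
\mathcal R(\tau,\Sigma_m)\le\lambda_1+\lambda_2+a/m .
$$

Claim 1 gives $\mathcal R(\tau,\Sigma_m)\to\lambda_1+\lambda_2$. Monotonicity gives $\mathcal R(\tau,\Sigma)\ge\mathcal R(\tau,\Sigma_m)$ for every $m$.

**Trial rules.** Let $j$ and $k$ be the two arms with the largest contributions. Hold the other means fixed, and multiply the other sample sizes by $m$. Put $c_0=-\sqrt K$ and $c_i=1$ for $i\ge1$, so that $\tau=\sum_ic_i\mu_iw_i$. The statistic

$$
Z=c_j\bar Y_jw_j+c_k\bar Y_kw_k
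$$

is sufficient for $(\mu_j,\mu_k)$. It is a nondegenerate Gaussian vector in the plane spanned by $w_j$ and $w_k$, and its covariance has trace $U_1+U_2$. Its mean ranges over the whole plane and differs from $\tau$ by a fixed vector.

Subtract that vector from the estimator, project onto the plane, and condition on $Z$. These steps do not increase the risk, which is at most $U_1+U_2+T/m$. Claim 1 and monotonicity apply as before. ∎

## C Proof of Lemma 2

(i) For $f\in C_c^\infty$, completing the square gives

$$
\int f^2H\le-4\int f\,g^{\mathsf T}\Sigma\nabla f-\int f^2\|g\|^2\le4\int\|\Sigma\nabla f\|^2 .
$$

(ii) We use Theorem 1 of Fischer-Colbrie and Schoen (1980) in the following form. If $q$ is smooth on $\mathbb R^K$ and $\int qf^2\le\int\|\nabla f\|^2$ for all $f\in C_c^\infty$, then $\Delta p+qp=0$ has a smooth positive solution on $\mathbb R^K$.

Apply this in the coordinates $\Sigma^{-1}x$. We obtain a smooth $p>0$ with $4\operatorname{div}(\Sigma^2\nabla p)+Hp=0$. The field $g=-2\Sigma\nabla\log p$ then satisfies $\mathcal Dg=H$.

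It remains to justify Stein's identity. Since $\|g\|^2\le2\operatorname{div}(\Sigma g)$, for $f\in C_c^\infty$ we have

$$
\int f^2\|g\|^2\le-4\int f\,g^{\mathsf T}\Sigma\nabla f,
\qquad\text{and hence}\qquad
\int f^2\|g\|^2\le16\int\|\Sigma\nabla f\|^2 .
$$

Let $\phi$ be the density of $\hat\tau$, and let $\chi$ be a smooth cutoff equal to $1$ near the origin. Taking $f(x)=\chi(x/L)\sqrt{\phi(x)}$ and letting $L\to\infty$ shows that $\mathbb E_\tau\|g\|^2<\infty$. So $\operatorname{div}(\Sigma g)=(H+\|g\|^2)/2$ also has finite expectation. Integrating by parts against $\chi(x/L)\phi(x)$ and letting $L\to\infty$ gives

$$
\mathbb E_\tau[(\hat\tau-\tau)^{\mathsf T}g]=\mathbb E_\tau\operatorname{div}(\Sigma g).
$$

Thus $\hat\tau-g(\hat\tau)$ has risk $T-\mathbb E_\tau H(\hat\tau)$. ∎

## D Proof of Lemma 3

Work in an eigenbasis of $\Sigma$.

**Part (i).** Here $\rho(x)=\sum_jx_j^2/(T-2\lambda_j)$. For $c\ge0$, let $g(x)=2x/(c+\rho(x))$. Wherever $c+\rho>0$,

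$$
\mathcal Dg=\frac{4T}{c+\rho}-\frac4{(c+\rho)^2}\sum_jx_j^2\Big(\frac{2\lambda_j}{T-2\lambda_j}+1\Big)
=\frac{4Tc}{(c+\rho)^2}. \tag{5}
$$

Take $c=1$. Since $(1+\rho)/2\le e^{(\rho-1)/2}$, we have $\mathcal Dg\ge Te^{1-\rho}$. This is the stated function, and Lemma 2(i) applies.

**Part (ii).** We build a feasible measure on the hyperplane $x_1=0$ and then average its translates.

Put $\lambda_1'=\lambda_2$ and $\lambda_j'=\lambda_j$ for $j\ge2$. Let $T'=\sum_j\lambda_j'=a+2\lambda_2$, so that $T'\le M$. With $h^2=(M-2\lambda_2)/2$ and $h>0$, define

$$
z_1=\frac{\lambda_2}{\lambda_1}x_1+h\operatorname{sgn}(x_1),\qquad z_j=x_j\ \ (j\ge2),\qquad
\rho'=\sum_j\frac{z_j^2}{T'-2\lambda_j'},\qquad g(x)=\frac{2z}{\rho'} .
$$

The field $g$ is bounded, because $|z_1|\ge h$ off the hyperplane. There we have $\lambda_j\partial_{x_j}=\lambda_j'\partial_{z_j}$. So (5), applied to the $\lambda_j'$ with $c=0$, gives $\mathcal Dg=0$ off the hyperplane. Across the hyperplane, $g_1$ jumps upward by $4h/\rho'$. Hence $\mathcal Dg$ is the measure on $\{x_1=0\}$ with density $8\lambda_1h/\rho'$, where $\rho'$ is evaluated at $z_1^2=h^2$.

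Let $\rho_-=\sum_{j\ge2}x_j^2/(M-2\lambda_j)$. Since $M\ge T'$, for $j\ge2$ we have

$$
\frac{M-2\lambda_j}{T'-2\lambda_j}\le\frac{M-2\lambda_2}{T'-2\lambda_2}=\frac{2h^2}a .
$$

On the hyperplane, it follows that

$$
\rho'\le\frac{h^2}{a}(1+2\rho_-)\le\frac{2h^2}a\,e^{\rho_--1/2}.
$$

By Lemma 2(i), the measure on $\{x_1=0\}$ with density $(4\lambda_1a/h)\,e^{1/2-\rho_-}$ is feasible.

Average its translates in the first coordinate against the probability density

$$
\{\pi(M-2\lambda_1)\}^{-1/2}\exp\{-x_1^2/(M-2\lambda_1)\}.
$$

This gives the feasible function

$$
\frac{4\sqrt{2e/\pi}\;\lambda_1a}{M\sqrt{(1-\ell_1)(1-\ell_2)}}\,e^{-\rho}=\gamma\,a\,\psi_M,
\qquad\text{where}\qquad
\gamma^2=\frac{8e}\pi\,\ell_1^2\prod_{j\ge3}(1-\ell_j).
$$

It remains to bound $\gamma$. We have $\ell_1\ge4/5$ and $\sum_j\ell_j\le2$. Therefore $\sum_{j\ge3}\ell_j\le6/5-\ell_3$ and $\ell_3\le3/5$. The inequality $-\log(1-\ell)\le\ell/\sqrt{1-\ell}$ gives

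$$
-\sum_{j\ge3}\log(1-\ell_j)\le\frac{6/5-\ell_3}{\sqrt{1-\ell_3}}\le\frac65 .
$$

Squaring shows that the last step holds whenever $\ell_3\le24/25$. Hence

$$
\gamma^2\ge\frac{128}{25\pi}\,e^{-1/5}>1.33>(8/7)^2 .\qquad∎
$$

## E Proof of Theorem 2

### E.1 Monotonicity

Regard (1) as a function of $(\lambda_1,\dots,\lambda_K)$ on the cone $\lambda_1\ge\dots\ge\lambda_K\ge0$, $\lambda_1>0$. Write $M=\max\{T,\frac52\lambda_1\}$ and $z=r/M$. On each of the two regions defined by the maximum,

$$
1-\frac{\partial\mathcal R^\star}{\partial\lambda_j}
=e^{-z}\Big(\frac{\partial a}{\partial\lambda_j}+z\,\frac aM\,\frac{\partial M}{\partial\lambda_j}\Big).
$$

Where $M=T$, the right side is at most $(1+z)e^{-z}$. Where $M=\frac52\lambda_1$, it is at most $e^{-z}$ for $j\ge2$. For $j=1$ it equals $ze^{-z}a/\lambda_1\le\frac32ze^{-z}$. In all cases,

$$
0\le1-\frac{\partial\mathcal R^\star}{\partial\lambda_j}\le e^{-z}\max\{1+z,\tfrac32z\}\le1, \tag{6}
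$$

and the last inequality is strict when $r>0$.

If $\Sigma-\Sigma'$ is positive semidefinite, each ordered eigenvalue of $\Sigma'$ is at most the corresponding eigenvalue of $\Sigma$. Integrating (6) along the segment between the two spectra proves monotonicity.

The risk in part (ii) is the same function applied to the ordered values of $u_0,\dots,u_K$. Adding a unit cannot raise any of these, so that risk is monotone too. The displayed bounds in part (i) follow from $a(1-e^{-r/M})\le ar/M\le r$.

### E.2 Existence of the Covariance Rule

**Claim 2.** *Let $\theta_1\ge\theta_2\ge\dots\ge0$ sum to $1$. Suppose $\theta_1\le2/5$, $\theta_1\le U<1$ and $\sum_j\theta_j^2\le0.504\,U$. Then $e\prod_j(1-2\theta_j)^{1/2}\ge1-U$.*

*Proof.* Define the increasing functions

$$
c(\theta)=\frac{-\log(1-2\theta)-2\theta}{2\theta^2}=\sum_{i\ge0}\frac{2^{i+1}\theta^i}{i+2},
\qquad
d(\theta)=\frac{-\log(1-\theta)}\theta=\sum_{i\ge0}\frac{\theta^i}{i+1}.
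$$

Every nonconstant Taylor coefficient of $0.504\,c-d$ is positive, so this function is increasing. Also $0.504\,c(2/5)<1.276<d(2/5)$. Thus $0.504\,c\le d$ on $[0,2/5]$, and

$$
\log\Big(e\prod_j(1-2\theta_j)^{1/2}\Big)=-\sum_jc(\theta_j)\theta_j^2\ge-d(\theta_1)U\ge-d(U)U=\log(1-U).\qquad∎
$$

By (3) and Lemma 2(ii), it suffices to show that $a\psi_M$ is feasible. If $\lambda_1\ge\frac25T$, then $M=\frac52\lambda_1$ and Lemma 3(ii) applies.

Otherwise $M=T$. Put $\theta_j=\lambda_j/T$ and $U=\theta_1+\theta_2$. Then

$$
\sum_j\theta_j^2\le\theta_1^2+\theta_2(1-\theta_1)=\frac U2-(\theta_1-\theta_2)\Big(\frac12-\theta_1\Big)\le\frac U2. \tag{7}
$$

Claim 2 gives $eT\prod_j(1-\ell_j)^{1/2}\ge a$, and Lemma 3(i) applies.

### E.3 Existence of the Trial Rule

Now let $M=\max\{T,\frac52U_1\}$ and $a'=T-U_1-U_2$. We show that $a'\psi_M$ is feasible.

The nonzero eigenvalues of $\Sigma$ are those of the Gram matrix $(\sqrt{u_ju_k}\,w_j^{\mathsf T}w_k)_{j,k}$. Its diagonal is $(u_0,\dots,u_K)$. Its off-diagonal part is supported on row and column $0$, and has nonzero eigenvalues $\pm\sqrt{u_0(T-u_0)/K}$. Consequently,

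$$
U_1\le\lambda_1\le U_1+\frac{T}{2\sqrt K}<\frac M2,
\qquad
\operatorname{tr}(\Sigma^2)=\sum_ku_k^2+\frac{2u_0(T-u_0)}K .
$$

We also have $\lambda_1\le u_0+\max_{k\ge1}u_k\le U_1+U_2$.

**Case $\lambda_1\ge\frac25M$.** Write $\Sigma=\int_0^\infty\Sigma_t\,dt$, where $\Sigma_t=\sum_{k:\,u_k>t}w_kw_k^{\mathsf T}$ has $m_t$ terms. By the same Gram matrix calculation, the two largest eigenvalues of $\Sigma_t$ sum to at most $2+\sqrt{(m_t-1)/K}$. Thus, for $m_t\ge3$,

$$
a(\Sigma_t)\ge m_t-2-\sqrt{(m_t-1)/K}\ge\big(1-\sqrt{2/K}\big)(m_t-2)\ge\tfrac78(m_t-2).
$$

The sum $a(\cdot)$ of the $K-2$ smallest eigenvalues is concave and positively homogeneous, hence superadditive. Therefore

$$
a\ge\frac78\int_0^\infty(m_t-2)_+\,dt=\frac78a',
$$

and Lemma 3(ii) applies.

**Case $\lambda_1<\frac25M$.** Then $U_1<\frac25M$, so $M=T$. Rescale so that $T=1$, and put $U=U_1+U_2$. The calculation in (7), together with $2u_0\le U+(U_1-U_2)$, gives

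$$
\operatorname{tr}(\Sigma^2)\le\Big(\frac12+\frac1K\Big)U-(U_1-U_2)\Big(\frac12-U_1-\frac1K\Big)\le0.504\,U .
$$

Claim 2 with $\theta_j=\lambda_j$ gives $e\prod_j(1-\ell_j)^{1/2}\ge a'$, and Lemma 3(i) applies. ∎

## F Proof of Theorem 3

Let $b=\frac{10}9\lambda_1$. If $T\le9b$, use $\hat\tau$, whose risk is $T\le10\lambda_1$. Otherwise put $\alpha=T-2b$ and prescribe the risk

$$
\mathcal R^\dagger=T-(T-9b)F,\qquad F=\mathbb Ef_J,\qquad f_j=\frac\alpha{\alpha+2bj},\qquad J\sim\text{Poisson}\Big(\frac r{2b}\Big).
$$

This choice is modeled on the classical Poisson formula for the James–Stein risk. Clearly $\mathcal R^\dagger\le T$. Jensen's inequality gives $F\ge\alpha/(\alpha+r)$, so

$$
\mathcal R^\dagger\le9b+\frac{\alpha r}{\alpha+r}\le10\lambda_1+\frac{Tr}{T+r}.
$$

**Monotonicity.** Treat $F$ as a function of $(\alpha,b)$, with partial derivatives $F_\alpha$ and $F_b$. We have $F_\alpha\ge0$ and

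$$
F+\alpha F_\alpha=1-\mathbb E(1-f_J)^2\le1 .
$$

Differentiating in $b$, including the Poisson weights, gives

$$
bF_b=\mathbb E\big[J(f_{J-1}-f_J)-f_J(1-f_J)\big]=\mathbb E\big[(1-f_J)(f_{J-1}-f_J)\big],
$$

where the terms with $J=0$ vanish. For $j\ge1$ we have $0\le f_{j-1}-f_j\le2bf_j/\alpha$, so $0\le\alpha F_b\le2F$. As a function of $(T,b)$ on $\{T>9b\}$, the risk therefore satisfies

$$
\partial_T\mathcal R^\dagger\ge1-F-\alpha F_\alpha\ge0,\qquad
\partial_b\mathcal R^\dagger=9F-(T-9b)(F_b-2F_\alpha)\ge7F .
$$

The risk is continuous across $T=9b$, so it is nondecreasing in both arguments everywhere. Adding data cannot raise $T$ or $b$.

**Existence.** Rescale so that $b=1$, and work in an eigenbasis of $\Sigma$. Let $c_j=1-\lambda_j\in[\frac1{10},1)$. For $v\ge0$, define

$$
Q=\sum_j\frac{vx_j^2}{1+c_jv},\qquad y_j=\frac{x_j}{1+c_jv},\qquad
\omega(v)=\prod_j\frac{(1+v)^{c_j/2}}{(1+c_jv)^{1/2}},\qquad
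\langle h\rangle=\frac12\int_0^\infty h\,\omega\,e^{-Q/2}\,dv .
$$

Note that $\partial_vQ=\|y\|^2$ and $\nabla_xQ=2vy$. Also $\omega=O(v^{-T/2})$ with $T>9$, which justifies the differentiation and integration by parts below.

Since $f_j=\frac\alpha2\int_0^\infty(1+v)^{-T/2-j}\,dv$, we have

$$
F=\frac\alpha2\int_0^\infty(1+v)^{-T/2}\exp\Big(-\frac{rv}{2(1+v)}\Big)dv .
$$

Applying (3) with $M=2(1+v)/v$ gives $F=\alpha\,\mathbb E_\tau\langle1\rangle$. By Lemma 2, it suffices to find a bounded field $g$ with $\mathcal Dg\ge H$, where $H=\alpha(\alpha-7)\langle1\rangle$ is smooth and bounded.

Take $g=\alpha\langle y\rangle$. Since $\frac12\int\|y\|^2e^{-Q/2}dv\le1$, the Cauchy–Schwarz inequality gives $\|g\|^2\le\alpha^2\langle\omega\rangle$. In particular, $g$ is bounded. Put

$$
\Omega=-\frac{2\omega'}\omega=\sum_j\frac{c_j\lambda_jv}{(1+v)(1+c_jv)} .
$$

Then $\sum_j\lambda_j/(1+c_jv)=T-(1+v)\Omega$. Integration by parts in $v$ gives $\langle v\|y\|^2\rangle=\langle2-v\Omega\rangle$. Because $\lambda_j\le1$,

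$$
\operatorname{div}(\Sigma g)=\alpha\Big\langle\sum_j\frac{\lambda_j}{1+c_jv}-v\sum_j\lambda_jy_j^2\Big\rangle\ge\alpha\langle\alpha-\Omega\rangle .
$$

Thus $\mathcal Dg\ge\alpha\langle\alpha+\alpha(1-\omega)-2\Omega\rangle$. It remains to show that $\alpha(1-\omega)\ge2\Omega-7$ for every $v>0$.

First, $\Omega\le Tv/(1+v)^2\le T/4$. Second, $\Omega(v)/v$ is nonincreasing and at most $T$, so

$$
-\log\omega(v)=\frac12\int_0^v\Omega\ge\frac{v\,\Omega(v)}4\ge\frac{\Omega(v)^2}{4T}.
$$

Using $1-e^{-t}\ge t/(1+t)$ and then $T\ge4\Omega$, we obtain

$$
\alpha(1-\omega)\ge\frac{(T-2)\Omega^2}{4T+\Omega^2}\ge\frac{(4\Omega-2)\Omega}{16+\Omega}\ge2\Omega-7 .
$$

The last inequality is $2\Omega^2-27\Omega+112\ge0$, which holds because the discriminant is negative. ∎

## G Proof of Theorem 4

Give each arm its own i.i.d. sequence of outcomes, revealed in order as the arm is sampled.

### G.1 Dimmery's Risk

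Let $m=K-2\ge6$. Write $\mathcal R_D(t,s)$ for the risk of $\hat\delta_D$ when the effects are $t$ and the arm means have sampling variances $s=(s_0,\dots,s_K)$. Put $t^0=(0,\tau_2,\dots,\tau_K)$ and $\beta=\|t^0\|^2>0$.

**A limiting risk.** We claim that, as $t\to t^0$, $s_1\to\beta/y$ and $s_k\to0$ for $k\ne1$,

$$
\mathcal R_D(t,s)\to\beta f(y),\qquad
f(y)=\frac1y\,\mathbb E\Big[\chi_1^2\Big(1-\frac m{y+\chi_1^2}\Big)^2\Big]=\frac1y\,\mathbb E\Big(1-\frac m{y+\chi_3^2}\Big)^2. \tag{8}
$$

Let $X$ be the corresponding Gaussian vector of contrasts. The loss converges in distribution and is at most $2\|X-t\|^2+C\|X\|^{-2}$. So it suffices to bound $\mathbb E\|X\|^{-5/2}$.

Write $X_k=Z_k-Z_0$ with independent normal $Z_k$. For $t$ near $t^0$, the means of $Z_0,Z_2,Z_3,Z_4$ are at least some $d>0$ apart. The density of $(X_2,X_3,X_4)$ at $x$ is the integral over $\zeta$ of the product of their four densities at $\zeta,\zeta+x_2,\zeta+x_3,\zeta+x_4$.

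If $\|x\|\le d/4$, at most one of these arguments is closer than $d/4$ to its mean. A normal density of any variance is at most $1/d$ at distance $d/4$ or more from its mean. The joint density is therefore at most $4/d^3$ on this ball, which gives the required bound and proves (8).

**A step that raises the risk.** Since $(m+\chi^2_3)^2\ge4m\chi^2_3$, we have

$$
f(m)\le\frac3{4m^2}\le\frac1{8m}.
$$

For $y\in[2m,3m]$,

$$
f(y)>\frac{(1-m/y)^2}y\ge\frac1{8m}.
$$

Let $\varrho=1+1/n_w\le3/2$. The sequence $m,m\varrho,m\varrho^2,\dots$ enters $[2m,3m]$. Hence $f(\varrho y)>f(y)$ for some $y$, which we now fix.

Suppose that $n_1=n_w$, and that the plug-in values $(t,s)$ lie in a small enough neighborhood of the limit point in (8). Adding a unit to arm $1$ gives an estimated risk near $\beta f(\varrho y)$. Adding it to any other arm gives an estimated risk near $\beta f(y)$. So arm $1$ is not chosen.

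**Remaining in the neighborhood.** The plug-in values stay in this neighborhood forever if, for a small enough $\varepsilon$, the following independent events occur.

- The warm-up sample of arm $1$ has $|\bar Y_1-\mu_0|<\varepsilon$ and $|\hat V_1/n_w-\beta/y|<\varepsilon$.
- For each $k\ne1$ and every $n\ge n_w$, the first $n$ outcomes of arm $k$ have $|\bar Y_k-\mu_k|<\varepsilon$ and $\hat V_k/n<\varepsilon$.

The first event has positive probability. For the others, let $\xi_i$ be the centered outcomes of arm $k$. By the strong law, for large $L$ there is positive probability that

$$
\Big|\sum_{L<i\le n}\xi_i\Big|<\frac{\varepsilon n}2
\quad\text{and}\quad
\sum_{L<i\le n}\xi_i^2<\frac{\varepsilon n(n-1)}2
\qquad\text{for all }n>L .
$$

Independently, $\xi_1,\dots,\xi_L$ are all as small as required with positive probability.

On the intersection of these events, arm $1$ is never sampled again. Moreover, $|\hat\tau_1|<2\varepsilon$ forever, and its shrinkage factor is bounded uniformly for small $\varepsilon$. Since $\tau_1\ne0$, taking $\varepsilon$ small proves part (i).

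### G.2 The Monotone Risk

Almost surely, the running means and variances of each outcome sequence converge to their true values. Also, all sample variances are positive, and no finite sample mean equals any $\mu_j$. We work on this event.

Suppose the set $S$ of arms sampled finitely often is nonempty. Its complement is also nonempty, so the estimated arm means converge to limits that are not all equal. Thus $\hat\tau$ has a nonzero limit, and $\hat\Sigma$ has a nonzero positive semidefinite limit. The function $\mathcal R^\star$ is continuous on such matrices.

A unit added outside $S$ changes $\hat\Sigma$, and hence the estimated risk, by $o(1)$. A unit added to an arm in $S$ subtracts a fixed nonzero positive semidefinite matrix. By the strict form of (6), this lowers the estimated risk by an amount with a positive limit. Eventually the algorithm chooses only arms in $S$, a contradiction.

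Now suppose $\tau\ne0$. Since every arm is sampled infinitely often, the plug-in value of $z=r/M$ tends to infinity. By (6), the decrease in estimated risk from one more unit in arm $k$ is $1-o(1)$ times the decrease in $\operatorname{tr}(\hat\Sigma)$. It therefore equals $(1+o(1))v_k/n_k^2$, where $v_0=KV_0$ and $v_k=V_k$ for $k\ge1$.

Fix $\varepsilon>0$. Eventually arm $k$ is chosen only when

$$
\frac{n_k}{\sqrt{v_k}}\le(1+\varepsilon)\frac{n_j}{\sqrt{v_j}}\qquad\text{for all }j .
$$

Applying this at the most recent choice of arm $k$ gives

$$
\limsup\frac{n_k/\sqrt{v_k}}{n_j/\sqrt{v_j}}\le1\qquad\text{for all }j,k .
$$

All these ratios therefore converge to $1$, which proves part (ii). ∎
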